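# Convex Neural Preference Learning without Restricted Eigenvalues

Claude

*Autonomous unpublished manuscript*

## Abstract

Two-layer ReLU reward heads can be fitted to pairwise preferences by convex optimization over activation patterns. For rewards that use $s$ of $P$ patterns in dimension $d$, the known fast rates require a restricted eigenvalue condition, which deteriorates polynomially as two patterns approach each other. We remove this condition for representations whose law is comparable to a Gaussian. Our estimator is a polynomial-size convex program that penalizes nuclear norms of the Hermite coefficients of the reward, and it does not use $s$. For arbitrary gates with separation $\theta$, and above an explicit sample size, its squared error is of order $s(d+\log P)/n$ up to a factor $\log^{3/2}(2P/\theta)\log(2/\theta)$. The bound holds on both observed and fresh comparisons. For polynomially many Gaussian gates the error is of order $sd/n$, which is minimax optimal. In the same model, the weight-decay estimator has worst-case error at least of order $1/\log n$. The group Lasso can have error of order $Pd/n$ on two-pattern rewards at every penalty level.

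## 1 Introduction

A reward model converts pairwise judgments into the training signal used to align a language model (Ouyang et al., 2022). Labels are expensive, so one wants to know how many are needed to estimate reward differences, and whether a tractable estimator can work with that many. Finite-sample answers are available for linear heads (Zhu et al., 2023) and sparse linear heads (Yao et al., 2025).

The closest work to ours is Anonymous (2026), which treats two-layer ReLU heads through the convex formulation of Pilanci & Ergen (2020). Its main theorem bounds the in-sample error of a weight-decay estimator by a multiple of $s[d+\log(P/s)]/(\widetilde\kappa n)$. Here $s$ must be known, and $\widetilde\kappa$ is a restricted eigenvalue. The rate is minimax when $\widetilde\kappa$ is a constant, but that condition is not verified for any design. Sorted penalties are known to give adaptation to sparsity, again under restricted eigenvalue conditions (Bellec et al., 2018; Abramovich et al., 2021).

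Such conditions meet two obstacles here. First, activation cones are narrow, so the weight-decay norm can greatly exceed the Euclidean norm (Mishkin et al., 2022). Second, nearby gates produce nearly collinear blocks, even if the cones are discarded. For general designs, there is complexity-theoretic evidence that efficient sparse estimators must pay for collinearity (Zhang et al., 2014). Kelner et al. (2023) avoid this when a known covariance has few outlying eigenvalues, at a cost exponential in the sparsity. An activation-pattern design, however, can have of order $Pd$ small eigenvalues. For Gaussian inputs, ReLU networks can be learned without conditioning assumptions at a cost exponential in the width (Chen et al., 2023; Diakonikolas & Kane, 2023), or in polynomial time if the output weights are positive (Diakonikolas et al., 2026; Zheng, 2026). We therefore ask: *can one polynomial-size convex program approach the minimax rate for signed rewards when the activation patterns are highly correlated?*

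We show that it can, for designs comparable to a Gaussian. We replace the block penalty by a sum of nuclear norms. Each active pattern adds at most two to the rank of each penalized matrix, and the Frobenius norms of these matrices are controlled by the prediction norm however the gates are arranged. This takes the place of a restricted eigenvalue. The main difficulty is to show that the penalty dominates the noise, and we resolve it with a dimension-free inequality (Lemma 5). The resulting bounds also hold out of sample, a question left open by Anonymous (2026).

Several ingredients come from earlier work. The treatment of decomposable penalties follows Negahban et al. (2012). Nuclear norms of square tensor flattenings appear in Mu et al. (2014), and Tikhonov & Vasilyan (2026) penalize the nuclear norm of a different Hermite coefficient matrix. Our use of rank to avoid separation constants was suggested by Vybíral's (2020) variant of the Schur product theorem. The proof of Lemma 5 combines Whitney-type telescoping with an idea from quantum information, the identification of pure states by random measurements (Radhakrishnan et al., 2009).

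## 2 Nuclear-norm convex preference learning

### 2.1 Preference model and reward class

We observe $N$ independent pairs of representations $(x_{i1},x_{i0})\in\mathbb R^d\times\mathbb R^d$ with law $\nu$, where $d\ge2$. The first $n\le N$ pairs have labels, which are independent given the design and satisfy
$$\mathbb P(Y_i=y)=\sigma(y\eta_i^\star),\qquad y\in\{-1,1\},\qquad \sigma(t)=(1+e^{-t})^{-1}.$$
Unlabeled pairs are optional, and $N=n$ is the usual setting. We write $\mathbb E_m$ and $\|\cdot\|_m$ for the empirical mean and $L^2$ norm over the first $m$ pairs, and $\|\cdot\|_\nu$ for the $L^2(\nu)$ norm.

Fix unit vectors $g_1,\dots,g_P$, called gates, with $P\ge2$. They may be arbitrary but must be chosen independently of the data. For $u=(u_1,\dots,u_P)\in\mathbb R^{dP}$, let
$$r_u(x)=\sum_{p=1}^P\mathbf 1\{g_p^\top x\ge0\}\,u_p^\top x,\qquad \eta_u=\Delta r_u,\qquad \Delta f(x_1,x_0)=f(x_1)-f(x_0).$$
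Define $A=[A_1\cdots A_P]$ by $(Au)_i=\eta_u(x_{i1},x_{i0})$ for $i\le n$. For $M>0$ and $1\le s\le P$, set
$$\mathcal B_M=\Big\{u:\max_{i\le N}|\eta_u(x_{i1},x_{i0})|\le M\Big\},\qquad \mathcal F_{s,M}=\{u\in\mathcal B_M:\#\{p:u_p\neq0\}\le s\}.$$
Each gate is almost surely interior to its activation cone, so for $N=n$ this is the class studied by Anonymous (2026). Let $\mu_M=\sigma(M)\sigma(-M)$.

**Assumption 1 (Gaussian comparability).** *For some $\rho\in[0,1)$ and $c_0\ge1$, we have $c_0^{-1}\le d\nu/d\nu_\rho\le c_0$. Here $\nu_\rho$ is the jointly Gaussian law with $N(0,I_d)$ marginals and cross-covariance $\rho I_d$.*

A known invertible covariance $\Sigma$ is handled by whitening. This preserves the reward class and replaces $g_p$ by the direction of $\Sigma^{1/2}g_p$. Anisotropy can therefore make sampled gates strongly clustered, which is one reason to allow arbitrary gates. Unless stated otherwise, positive constants $C,c,C_1,\dots$ depend only on $(c_0,\rho)$.

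### 2.2 Proposed convex estimator

Define
$$\theta_{pq}=\min_{\epsilon=\pm1}\|g_p-\epsilon g_q\|_2,\qquad \theta=\min\Big\{1,\min_{p\ne q}\theta_{pq}\Big\},\qquad \tau=\max_{p\ne q}|g_p^\top g_q|,$$
and suppose $\theta>0$. For a sufficiently large absolute constant $C_\star$, put
$$J=\lceil\log_2(2/\theta)\rceil,\qquad L=\begin{cases}\big\lceil C_\star\{1+\log P/\log(1/\tau)\}\big\rceil,&\tau\le1/2,\\ \lceil C_\star\log(2P/\theta)\rceil,&\tau>1/2,\end{cases}$$
where the ratio of logarithms is zero if $\tau=0$.

Write $u_p=a_pg_p+b_p$ with $b_p\perp g_p$, and let $w_{k,p}(b)=\sum_{i=1}^kg_p^{\otimes(i-1)}\otimes b\otimes g_p^{\otimes(k-i)}$. Define the symmetric matrix
$$H_k(u)=\sum_{p=1}^P\Big[a_p\,g_p^{\otimes k}(g_p^{\otimes k})^\top+w_{k,p}(b_p)(g_p^{\otimes k})^\top+g_p^{\otimes k}w_{k,p}(b_p)^\top\Big].$$
It is linear in $u$, and each summand has rank at most two. Up to a scalar, it is the square flattening of the Hermite coefficient tensor of $r_u$ of degree $2k$. With $\|\cdot\|_*$ the nuclear norm, our penalty is
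$$\Omega(u)=\Big\|\sum_pu_p\Big\|_2+\sum_{k=L}^{4^{J+1}L}k^{-7/4}\|H_k(u)\|_*.$$
The estimator is
$$\widehat u\in\operatorname*{arg\,min}_{u\in\mathcal B_M}\big\{\widehat{\mathcal L}(u)+\lambda\Omega(u)\big\},\qquad \widehat{\mathcal L}(u)=\frac1n\sum_{i=1}^n\log\big(1+e^{-Y_i(Au)_i}\big).\tag{1}$$
By Lemma 3, $\Omega$ is a norm, so a minimizer exists.

### 2.3 Computation

The matrices $H_k(u)$ need not be formed. Let $W_k$ be the map $(z_1,\dots,z_P)\mapsto\sum_pw_{k,p}(z_p)$. Its $Pd\times Pd$ Gram matrix $V_k=W_k^\top W_k$ is explicit: with $t=g_p^\top g_q$,
$$\langle w_{k,p}(z),w_{k,q}(z')\rangle=k(z^\top z')t^{k-1}+k(k-1)(z^\top g_q)(g_p^\top z')t^{k-2}.$$
We have $H_k(u)=W_kU_kW_k^\top$, where $U_k$ is block diagonal with blocks $k^{-2}a_pg_pg_p^\top+k^{-1}(b_pg_p^\top+g_pb_p^\top)$. Hence
$$\|H_k(u)\|_*=\|V_k^{1/2}U_kV_k^{1/2}\|_*.$$
There are at most $64L/\theta^2$ such terms. Our sample-size condition gives $1/\theta\le n$, so (1) is a convex program of size polynomial in $(N,d,P)$.

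## 3 Theoretical analysis

### 3.1 Minimax lower bound

We begin with a benchmark that needs neither an eigenvalue condition nor a large-$n$ limit. Let $m_s=\max_{|S|\le s}\operatorname{rank}[A_p]_{p\in S}$.

**Theorem 1 (Minimax lower bound).** *Let $N=n$ and fix any design. For every estimator $\widehat\eta$ there is $u^\star\in\mathcal F_{s,M}$ such that, under $\eta^\star=Au^\star$, with probability at least $1/2$,*
$$\|\widehat\eta-Au^\star\|_n^2\ge c\min\{1,M^2\}\frac{m_s}{n},$$
*where $c>0$ is absolute. On the design events of Theorems 2 and 3 with $N=n$, we have $m_s=sd$.*

### 3.2 Estimation upper bound

For $\delta\in(0,1)$, write
$$D=d+\log(P/\delta),\qquad \Xi=L^{3/2}J\le C\log^{3/2}(2P/\theta)\log(2/\theta).$$
We take $\lambda=C_\lambda L^{3/4}\sqrt{D/n}$ for a sufficiently large constant $C_\lambda$. This choice does not involve $s$.

**Theorem 2 (Estimation without restricted eigenvalues).** *Suppose Assumption 1 holds, and*
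$$n\ge D/\theta,\qquad N\ge Cs^2\Xi^2D/\theta.\tag{2}$$
*There is a design event of probability at least $1-\delta$ on which the following holds. For every $u^\star\in\mathcal F_{s,M}$ and $\eta^\star=Au^\star$, with probability at least $1-\delta$ over the labels,*
$$\|A(\widehat u-u^\star)\|_n^2+\|\eta_{\widehat u}-\eta_{u^\star}\|_\nu^2\le C\,\Xi\,\frac{s[d+\log(P/\delta)]}{\mu_M^2\,n}.$$

The theorem places no restriction on the signs or norms of the blocks of $u^\star$ beyond the margin bound. For $N=n$ and fixed $M,\delta$, it matches Theorem 1 up to logarithmic factors.

To see the gain, suppose $\|g_p-g_q\|_2=\theta$. The vector whose only nonzero blocks are $u_p=-u_q=g_p$ satisfies $\|\eta_u\|_\nu^2\le C\theta^3$, by (8) below. Bounds based on Euclidean restricted eigenvalues thus carry a factor at least of order $\theta^{-3}$. Theorem 2 replaces this factor by $\Xi$.

**Remark 1.** Up to a constant, the first condition in (2) asks that each mask differ from every other mask, and from its complement, on $D$ labeled points in expectation. The second condition concerns the total number of pairs, so unlabeled pairs can be used to meet it.

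The guarantee is stable under misspecification.

**Corollary 1 (Approximation–estimation tradeoff).** *On the design event of Theorem 2, for every $\eta^\star\in[-M,M]^n$, with probability at least $1-\delta$ over the labels,*
$$\|A\widehat u-\eta^\star\|_n^2\le\frac1{\mu_M}\inf_{u\in\mathcal F_{s,M}}\|Au-\eta^\star\|_n^2+\frac{C\,\Xi sD}{\mu_M^2n}.$$

### 3.3 Minimax-optimal estimation upper bound

The usual way to obtain gates is to sample Gaussian directions. With polynomially many such gates, the same estimator loses no logarithm and needs no unlabeled data.

**Theorem 3 (Minimax-optimal estimation).** *Suppose Assumption 1 holds, $d\ge16$ and $P\le d^\alpha$. Let the gates be independent normalized standard Gaussian vectors, and let $N=n\ge C_\alpha s[d+\log(1/\delta)]$, where $C_\alpha$ depends only on $(\alpha,c_0,\rho)$. With probability at least $1-P^2e^{-\sqrt d/2}$ over the gates, the conclusion of Theorem 2 holds with the bound*
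$$\|A(\widehat u-u^\star)\|_n^2+\|\eta_{\widehat u}-\eta_{u^\star}\|_\nu^2\le C_\alpha\frac{s[d+\log(1/\delta)]}{\mu_M^2\,n}.$$

For fixed $\alpha$, $M$ and $\delta$, Theorems 1 and 3 identify the in-sample minimax rate as $sd/n$ throughout the range $n\gtrsim sd$. One tuning attains it for all sparsity levels.

## 4 Comparison with block-sparsity penalties

We now show that the change of penalty is needed. In this section $N=n$. Let $\mathcal K_p$ be the cone of vectors $a$ such that $(a^\top x)_+=\mathbf 1\{g_p^\top x\ge0\}a^\top x$ at all $2n$ observed points. The estimator $\widehat u^{\rm wd}$ of Anonymous (2026) is (1) with $\Omega$ replaced by
$$\Gamma(u)=\sum_p\Gamma_p(u_p),\qquad \Gamma_p(u_p)=\inf\{\|v\|_2+\|w\|_2:v,w\in\mathcal K_p,\ v-w=u_p\}.$$
For $S=\operatorname{supp}(u^\star)$, let $\kappa$ be the largest constant such that $\|Av\|_n^2\ge\kappa\sum_{p\in S}\Gamma_p(v_p)^2$ whenever $\Gamma(v_{S^c})\le3\Gamma(v_S)<\infty$. This is the restricted eigenvalue in the weaker of that paper's two conditions.

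**Proposition 1 (Weight decay).**

*(a) Fix any design with $\|x_{ij}\|_2\le\sqrt d$ and $\|A_pa\|_n\le2\|a\|_2$ for all $p$ and $a\in\mathcal K_p$. Let $u^\star\in\mathcal F_{s,M}$ and $\lambda=(16\sqrt d+4\sqrt{2\log(1/\delta)})/\sqrt n$. With probability at least $1-\delta$,*
$$\|A(\widehat u^{\rm wd}-u^\star)\|_n^2\le\frac{9s\lambda^2}{\mu_M^2\kappa}.$$

*(b) Under Assumption 1, fix $d$, $M$ and the gates, and let $n\to\infty$. With probability tending to one, there is $u^\star\in\mathcal F_{1,M}$ such that $\kappa\le C'(\log n/n)^2$ and, for every $\lambda\ge n^{-1/2}$,*
$$\|A(\widehat u^{\rm wd}-u^\star)\|_n^2\ge c'/\log n.$$
*The constants $C',c'>0$ do not depend on $n$.*

Part (a) is a short consequence of the Rademacher bound for ReLU units (see Bach, 2017). It sharpens the earlier theorem in its own fixed-design setting, removing both the term $\log(P/s)$ and the need to know $s$. Part (b) shows that bounds proportional to $1/\kappa$ are nevertheless vacuous on Gaussian designs. Its lower bound covers both calibrations of $\lambda$ in that paper's theorems.

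Discarding the cones gives the group Lasso $\widehat u^{\rm gl}$, which is (1) with penalty $\|u\|_{2,1}=\sum_p\|u_p\|_2$. As for the ordinary Lasso (see Kelner et al., 2023), a single near-dependency can make it fail.

**Proposition 2 (Group Lasso).** *Under Assumption 1, fix $M$ and $3\le P\le d$. There are gates with $\theta\asymp1/P$ such that, for every deterministic choice of $\lambda\ge0$ and all large $n$, some design-dependent $u^\star\in\mathcal F_{2,M}$ satisfies*
$$\mathbb P\big(\|A(\widehat u^{\rm gl}-u^\star)\|_n^2\ge cPd/n\big)\ge1/20.$$

For the same gates and fixed $M,\delta$, Theorem 2 gives error $O(d\log^{5/2}(P)/n)$.

## 5 Conclusion

Under Gaussian-comparable designs, correlation between activation patterns costs only logarithmic factors in the error of a polynomial-size convex estimator. For polynomially many sampled gates, the estimator is minimax optimal without knowing the sparsity. The analysis requires a known covariance and does not cover arbitrary fixed designs. We do not know whether the factor $\Xi$, or the factor $s^2$ in (2), is necessary for general gates. The program is also more expensive than a group Lasso, and we have not tested it numerically.

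## A Properties of the penalty

Let $\gamma=N(0,I_d)$, $\chi_p(x)=\operatorname{sign}(g_p^\top x)$ and $\bar u=\sum_pu_p$. We disregard the gate hyperplanes, which are null sets. Then
$$2r_u(x)=\bar u^\top x+\sum_p\chi_p(x)u_p^\top x.\tag{3}$$
For a differentiable function $\psi$ on the unit sphere, possibly with values in a Hilbert space, define
$$\Lambda_{u,p}\psi=a_p\psi(g_p)+\partial_{b_p}\psi(g_p),\qquad \Lambda_u=\sum_p\Lambda_{u,p}.$$
The derivative is tangential because $b_p\perp g_p$. By the product rule, $H_k(u)=\Lambda_u[g\mapsto(gg^\top)^{\otimes k}]$.

Let $h_m$ be the orthonormal Hermite polynomials. We use the standard identities $\mathbb E_\gamma[h_m(g^\top x)h_m(g'^\top x)]=(g^\top g')^m$ for unit $g,g'$, and
$$|t|=\sum_{k\ge0}\beta_kh_{2k}(t),\qquad \beta_k^2=\frac{2}{\pi(2k-1)^2}\binom{2k}{k}4^{-k}.$$
In particular, $\sum_k\beta_k^2=1$, $\beta_1^2=1/\pi$, and $\beta_k^2\asymp k^{-5/2}$ for $k\ge1$.

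**Lemma 1 (Hermite expansion).** *For every $u$,*
$$\|\eta_u\|_{\nu_\rho}^2=\frac{1-\rho}2\|\bar u\|_2^2+\sum_{k\ge1}\frac{1-\rho^{2k}}2\beta_k^2\|H_k(u)\|_F^2.$$
*The terms are the squared norms of the Hermite components of $\eta_u$ of degrees $1$ and $2k$.*

*Proof.* By dominated convergence, the map $g\mapsto|g^\top\cdot|$ is differentiable into $L^2(\gamma)$. Applying $\Lambda_u$ to it gives the sum in (3). Its component of degree $2k$ is $\beta_kh_{2k}(g^\top\cdot)$.

The assignment $(gg^\top)^{\otimes k}\mapsto h_{2k}(g^\top\cdot)$ preserves inner products, so it extends to a linear isometry. Bounded linear maps commute with $\Lambda_u$. Hence the degree-$2k$ component of $2r_u$ has norm $|\beta_k|\|H_k(u)\|_F$. The only odd component is $\bar u^\top x$.

Finally, if $f$ has pure Hermite degree $m$, then so does $\Delta f$ under $\nu_\rho$, and $\|\Delta f\|^2_{\nu_\rho}=2(1-\rho^m)\|f\|_\gamma^2$. ∎

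**Lemma 2 (Compatibility).** *If $u$ has at most $s$ nonzero blocks, then for every $v$,*
$$\Omega(u)-\Omega(u+v)\le C_1\sqrt{sJ}\,\|\eta_v\|_\nu-\Omega(v).$$

*Proof.* Mirsky's inequality for ordered singular values states that $\|B+E\|_*\ge\sum_i|\mathsf s_i(B)-\mathsf s_i(E)|$. If $\operatorname{rank}B\le2s$, it gives
$$\|B\|_*-\|B+E\|_*\le2\sum_{i\le2s}\mathsf s_i(E)-\|E\|_*\le2\sqrt{2s}\|E\|_F-\|E\|_*.$$
Apply this to each $H_k$, and apply the triangle inequality to the first term of $\Omega$. The left side of the lemma is then at most
$$2\|\bar v\|_2+2\sqrt{2s}\sum_{k=L}^{4^{J+1}L}k^{-1/2}\cdot k^{-5/4}\|H_k(v)\|_F-\Omega(v).$$
On this range $\sum_kk^{-1}\le CJ$. Cauchy–Schwarz, Lemma 1 and Assumption 1 complete the proof. ∎

**Lemma 3 (High degrees separate the blocks).** *Suppose $k\ge2$ and $6kP\tau^{k-1}\le1$. Then*
$$\|u\|_{2,1}\le4\|H_k(u)\|_*,\qquad \tfrac12\|u\|_2^2\le\|H_k(u)\|_F^2\le3k\|u\|_2^2.$$
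*The hypothesis holds for all $k\ge L$ if $\tau\le1/2$, and for $2\cdot4^JL\le k\le4^{J+1}L$ if $\tau>1/2$.*

*Proof.* Choose unit vectors $z_p$ with $z_p^\top u_p=\|u_p\|_2$, and let
$$Q=\sum_q\big(z_q\otimes g_q^{\otimes(k-1)}\big)(g_q^{\otimes k})^\top.$$
Each of the two families of vectors in this sum has a Gram matrix of norm at most $1+P\tau^{k-1}\le2$. Thus $\|Q\|_{\rm op}\le2$.

We have $\langle Q,H_k(u)\rangle=\sum_{p,q}\Lambda_{u,p}\psi_q$, where $\psi_q(g)=(z_q^\top g)(g_q^\top g)^{2k-1}$. Differentiation gives $\Lambda_{u,p}\psi_p=\|u_p\|_2$, and $|\Lambda_{u,p}\psi_q|\le3k\tau^{2k-2}\|u_p\|_2$ for $q\neq p$. Therefore $2\|H_k(u)\|_*\ge\|u\|_{2,1}/2$.

The $p$th summand of $H_k(u)$ has squared Frobenius norm $a_p^2+2k\|b_p\|_2^2$. It is a sum of $2k+1$ product tensors, each with at most one factor different from $g_p$. Two distinct summands therefore have inner product at most $(2k+1)^2\tau^{2k-2}\|u_p\|_2\|u_q\|_2$ in absolute value. These cross terms total at most $\|u\|_2^2/2$, which proves the Frobenius bounds.

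If $\tau\le1/2$ and $k\ge L$, then $P\tau^{(k-1)/2}\le1$ and $6k2^{-(k-1)/2}\le1$ for large $C_\star$. If $\tau>1/2$, then $\tau=1-\theta^2/2$, and the stated range lies in $[1+4L/\theta^2,\,64L/\theta^2]$. So $6kP\tau^{k-1}\le384LP\theta^{-2}e^{-2L}\le1$ for large $C_\star$. ∎

## B Reduction to pairs of patterns

For $p\ne q$, choose a sign $\epsilon_{pq}$ with $\|g_p-\epsilon_{pq}g_q\|_2=\theta_{pq}$, and set $\chi_{pq}=\chi_p-\epsilon_{pq}\chi_q$. Let $\mathcal A$ consist of the functions
$$b^\top x,\qquad \chi_p(x)\,b^\top x,\qquad \theta_{pq}^{-1/2}\chi_{pq}(x)\,b^\top x,\qquad a\,\theta_{pq}^{-3/2}\chi_{pq}(x)\,g_p^\top x,$$
where $\|b\|_2\le1$ and $|a|\le1$. We call these functions atoms. Each involves at most two patterns. All constants in this section are absolute.

### B.1 An auxiliary experiment

For unit $g$, define the probability measure $\mathbb Q_g(d\xi)=(g^\top\xi)^2\gamma(d\xi)$. Let $\mathbb P_g$ and $\mathbb E_g$ refer to independent draws $\xi_1,\xi_2,\dots$ from it. These variables appear only in the proof. For a statistic $F(\xi_1,\dots,\xi_k)$ of at most polynomial growth, put $\psi_F(g)=\mathbb E_gF$.

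**Lemma 4.** *The following statements hold.*

*(a) $|\Lambda_u\psi_F|\le\|F\|_\infty\|H_{k'}(u)\|_*$ for every $k'\ge k$.*

*(b) $|\Lambda_{u,p}\psi_F|\le3k\|u_p\|_2(\mathbb E_{g_p}F^2)^{1/2}$.*

*(c) If $\widehat p$ maximizes the likelihood of $k$ draws among $\mathbb Q_{g_1},\dots,\mathbb Q_{g_P}$, then $\mathbb P_{g_p}(\theta_{p\widehat p}>t)\le Pe^{-kt^2/(2\pi)}$ for $t>0$.*

*(d) The matrix $\widehat S=(2k)^{-1}\sum_{i\le k}(\xi_i\xi_i^\top-I)$ has mean $gg^\top$. For every matrix $E$ and $t\in(0,1]$,*
$$\mathbb E_g\langle E,\widehat S\rangle^4\le C\|E\|_*^4,\qquad \mathbb P_g\big(|\langle E,\widehat S-gg^\top\rangle|>t\|E\|_*\big)\le2e^{-ckt^2}.$$

*Proof.* (a) A statistic of $k$ draws is also a statistic of $k'$ draws, so we may take $k'=k$. We have
$$\psi_F(g)=\langle Q_F,(gg^\top)^{\otimes k}\rangle,\qquad Q_F=\int F\,\bigotimes_{i=1}^k\xi_i\xi_i^\top\,d\gamma^{\otimes k}.$$
The tensor products are positive semidefinite and integrate to the identity. Hence $\|Q_F\|_{\rm op}\le\|F\|_\infty$. The claim follows from $\Lambda_u\psi_F=\langle Q_F,H_k(u)\rangle$.

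(b) Differentiation gives
$$\partial_b\psi_F(g)=2\sum_{i=1}^k\int\Big[F\prod_lg^\top\xi_l\Big]\Big[(b^\top\xi_i)\prod_{l\ne i}g^\top\xi_l\Big]d\gamma^{\otimes k}.$$
By Cauchy–Schwarz, each integral has absolute value at most $(\mathbb E_gF^2)^{1/2}\|b\|_2$. Also $|\psi_F(g)|\le(\mathbb E_gF^2)^{1/2}$.

(c) Let $z=|g_p^\top g_q|=1-\theta_{pq}^2/2$. The Hellinger affinity of $\mathbb Q_{g_p}$ and $\mathbb Q_{g_q}$ is
$$\mathbb E_\gamma|g_p^\top\xi||g_q^\top\xi|=\sum_l\beta_l^2z^{2l}\le1-\frac{1-z^2}{\pi}\le e^{-\theta_{pq}^2/(2\pi)}.$$
Markov's inequality for the square root of the likelihood ratio bounds $\mathbb P_{g_p}(\widehat p=q)$ by the $k$th power of this quantity. Sum over the indices $q$ with $\theta_{pq}>t$.

(d) Under $\mathbb Q_g$, the coordinate of $\xi$ along $g$ is a symmetrized chi variable with three degrees of freedom. The other coordinates are independent standard normals. Thus $\mathbb E_g\xi\xi^\top=I+2gg^\top$, and $\xi$ is sub-Gaussian with an absolute constant. By the singular value decomposition of $E$, the variable $\xi^\top E\xi$ has sub-exponential norm at most $C\|E\|_*$. The moment bound follows, and Bernstein's inequality gives the tail bound. ∎

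### B.2 The pair inequality

**Lemma 5 (Pair inequality).** *For every linear functional $\mathcal T$ on the span of $\mathcal A$ and every $u\in\mathbb R^{dP}$,*
$$|\mathcal T(r_u)|\le CL^{3/4}\,\Omega(u)\sup_{\phi\in\mathcal A}|\mathcal T(\phi)|.$$

*Proof.* By scaling, assume that the supremum is at most one. Define $G_p\in\mathbb R^d$ by $G_p^\top b=\mathcal T(\chi_p(x)b^\top x)$, so that $\|G_p\|_2\le1$. By (3), it suffices to show
$$\Big|\sum_pG_p^\top u_p\Big|\le CL^{3/4}\Omega(u).\tag{4}$$

If $\tau\le1/2$, Lemma 3 bounds the left side by $4\min_{L\le k<2L}\|H_k(u)\|_*$. Since $\sum_{L\le k<2L}k^{-7/4}\ge cL^{-3/4}$, inequality (4) follows. Assume from now on that $\tau>1/2$.

**Part 1. Local quadratic models.** Let $B_p=g_pG_p^\top$ and $T_p(g)=\langle B_p,gg^\top\rangle$. Then $\|B_p\|_*\le1$ and
$$\Lambda_{u,p}T_p=G_p^\top u_p.\tag{5}$$
Write $\epsilon=\epsilon_{pq}$. The last two types of atoms give
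$$\|G_p-\epsilon G_q\|_2\le\theta_{pq}^{1/2},\qquad |g_p^\top(G_p-\epsilon G_q)|\le\theta_{pq}^{3/2}.$$
We also have the identities
$$B_p-B_q=g_p(G_p-\epsilon G_q)^\top+\epsilon(g_p-\epsilon g_q)G_q^\top,$$
$$(T_p-T_q)(g_p)=g_p^\top(G_p-\epsilon G_q)+\tfrac12\theta_{pq}^2\,\epsilon\,G_q^\top g_p.$$
Since $\theta_{pq}\le\sqrt2$, it follows that
$$\|B_p-B_q\|_*\le3\theta_{pq}^{1/2},\qquad |(T_p-T_q)(g_p)|\le2\theta_{pq}^{3/2}.\tag{6}$$

**Part 2. Telescoping over scales.** For $0\le j\le J$, set $t_j=2^{-j}$ and $k_j=4^jL$, so that $k_jt_j^2=L$. Let $\widehat p_j$ be the maximum likelihood index based on draws $1,\dots,k_j$. Let $\widehat S_j$ be the matrix of Lemma 4(d) based on draws $k_j+1,\dots,2k_j$. With $B_{\widehat p_{-1}}=0$, define
$$F_j=\langle B_{\widehat p_j}-B_{\widehat p_{j-1}},\widehat S_j\rangle,\qquad R_p=\langle B_p-B_{\widehat p_J},\widehat S_J\rangle.$$
The matrix $\widehat S_j$ has mean $gg^\top$ and is independent of $(\widehat p_j,\widehat p_{j-1})$. The expectations therefore telescope. For every $p$, on the whole sphere,
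$$T_p=\psi_{R_p}+\sum_{j=0}^J\psi_{F_j}.\tag{7}$$

**Part 3. Truncation.** Fix $p$ and work under $\mathbb P_{g_p}$. Let $j\ge1$ and $E=B_{\widehat p_j}-B_{\widehat p_{j-1}}$. Apply Lemma 4(c), and apply Lemma 4(d) conditionally on the first $k_j$ draws. Outside an event of probability $4Pe^{-cL}$,
$$\theta_{p\widehat p_j}\le t_j,\qquad \theta_{p\widehat p_{j-1}}\le2t_j,\qquad |\langle E,\widehat S_j-g_pg_p^\top\rangle|\le t_j\|E\|_*.$$
Comparing both indices with $p$ in (6) then gives $\|E\|_*\le8t_j^{1/2}$ and $|\langle E,g_pg_p^\top\rangle|\le8t_j^{3/2}$. Hence $|F_j|\le16t_j^{3/2}$.

The same bound holds for $j=0$ outside an event of probability $2e^{-cL}$, by Lemma 4(d) and $\|B_{\widehat p_0}\|_*\le1$. Since $t_J<\theta$, we also have $R_p=0$ outside an event of probability $Pe^{-cL}$.

Define
$$\widetilde F_j=F_j\mathbf 1\{|F_j|\le16t_j^{3/2}\},\qquad Z_p=R_p+\sum_{j=0}^J(F_j-\widetilde F_j).$$
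The statistics $\widetilde F_j$ do not depend on $p$. By Lemma 4(d), each $F_j$ and $R_p$ has fourth moment at most $C$. Cauchy–Schwarz therefore gives
$$(\mathbb E_{g_p}Z_p^2)^{1/2}\le C(J+2)(Pe^{-cL})^{1/4}.$$
The statistic $Z_p$ uses $2k_J\le32L/\theta^2$ draws, and $J+2\le C/\theta$. By Lemma 4(b),
$$|\Lambda_{u,p}\psi_{Z_p}|\le CL\theta^{-3}P^{1/4}e^{-cL/4}\|u_p\|_2\le t_J^{3/2}\|u_p\|_2.$$
The last step holds for large $C_\star$, because $t_J\ge\theta/4$ and $L\ge C_\star\log(2P/\theta)$.

**Part 4. Summation.** Let $\omega_j=\min_{2k_j\le k<4k_j}\|H_k(u)\|_*$. Equations (5) and (7) give
$$\sum_pG_p^\top u_p=\sum_j\Lambda_u\psi_{\widetilde F_j}+\sum_p\Lambda_{u,p}\psi_{Z_p}.$$
By Lemma 4(a), Part 3 and Lemma 3,
$$\Big|\sum_pG_p^\top u_p\Big|\le16\sum_jt_j^{3/2}\omega_j+t_J^{3/2}\|u\|_{2,1}\le20\sum_jt_j^{3/2}\omega_j.$$
The ranges $[2k_j,4k_j)$ are disjoint and lie within the range of degrees in $\Omega$. Moreover,
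$$\sum_{2k_j\le k<4k_j}k^{-7/4}\ge ck_j^{-3/4}=cL^{-3/4}t_j^{3/2}.$$
This proves (4). ∎

## C Proof of Theorem 1

Let $V$ be the column space of a set of at most $s$ blocks with rank $m=m_s$. We may assume $m\ge1$. Let $z$ be standard Gaussian on $V$. Its coordinate variances $\pi_i$ satisfy $\pi_i\le1$ and $\sum_i\pi_i=m$.

Šidák's inequality states that $\mathbb P(\|z\|_\infty\le t)\ge\prod_i\mathbb P(|z_i|\le t)$ for every centered Gaussian vector. Together with Chebyshev's inequality, it gives
$$\mathbb P(\|z\|_\infty\le4)\ge\prod_i(1-\pi_i/16)\ge e^{-m/8}.$$
Also $\mathbb P(\|z\|_2>4\sqrt m)\le e^{-9m/2}$. The set $\{z\in V:\|z\|_\infty\le4,\ \|z\|_2\le4\sqrt m\}$ thus has Gaussian measure at least $e^{-m}$.

Bounding the density by its maximum shows that any ball of radius $a\sqrt m$ has measure at most $(a\sqrt e)^m$. With $a=e^{-11}$, a maximal $a\sqrt m$-separated subset of this set therefore has at least $e^{9m}$ points.

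Multiply these points by $\min\{1,M\}/4$. They become margin vectors of elements of $\mathcal F_{s,M}$, at mutual distance at most $2\sqrt m$. The logistic curvature is at most $1/4$, so the Kullback–Leibler divergence between two label laws is at most $\|\eta-\eta'\|_2^2/8\le m/2$. By Fano's inequality, every test among them errs, under some hypothesis, with probability at least
$$1-\frac{m/2+\log2}{9m}\ge\frac12.$$
Applying this to the test that selects the point nearest to $\widehat\eta$ proves the lower bound. The rank assertion is proved at the end of Appendix E. ∎

## D Proof of Theorem 2 and Corollary 1

### D.1 Technical lemmas

We first bound the moments of the atoms. The function $\chi_{pq}$ is supported on a double wedge of Gaussian measure at most $\theta_{pq}/2$. On this wedge, $g_p^\top x$ and $\epsilon_{pq}g_q^\top x$ have opposite signs, so $|g_p^\top x|\le|(g_p-\epsilon_{pq}g_q)^\top x|$. An atom of either of the last two types is therefore bounded there by $2\theta_{pq}^{-1/2}|b^\top x|$ for some $\|b\|_2\le1$.

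Membership in the wedge depends only on a polar angle in one plane. This angle is independent of the polar radius and of the remaining coordinates. Hence $b^\top x$ is sub-Gaussian conditionally on the wedge, with an absolute constant. By Assumption 1, every atom satisfies
$$\mathbb E_\nu|\Delta\phi|^r\le(C\sqrt r)^r\theta^{1-r/2},\qquad r\ge2.\tag{8}$$

The atoms form at most $2P^2$ families, each a linear image of a Euclidean ball of dimension at most $d$. Taking $1/4$-nets of these balls gives $\mathcal A_0\subset\mathcal A$ with $|\mathcal A_0|\le2P^29^d\le e^{CD}$. The supremum of the absolute value of a linear or bilinear form over $\mathcal A$ is at most twice its maximum over $\mathcal A_0$.

**Lemma 6 (Design concentration).** *Let $D/\theta\le m\le N$. Fix $R>0$ and a 1-Lipschitz function $\varphi$ with $\varphi(0)=0$. Each of the following holds with probability at least $1-\delta/4$.*

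*(a) We have $\sup_{\phi\in\mathcal A}\|\Delta\phi\|_m\le C$ and, for all $v$,*
$$\big|\|\eta_v\|_m^2-\|\eta_v\|_\nu^2\big|\le CL^{3/2}\sqrt{D/(m\theta)}\;\Omega(v)^2.$$

*(b) We have $\sup_{\Omega(v)\le R}|(\mathbb E_m-\mathbb E_\nu)\varphi(\eta_v)|\le CRL^{3/4}\sqrt{D/m}$.*

*Proof.* (a) By (8) and Cauchy–Schwarz, $\mathbb E_\nu|\Delta\phi\,\Delta\phi'|^r\le r!\,C^r\theta^{1-r}$ for integers $r\ge1$. Bernstein's inequality and a union bound over $\mathcal A_0^2$ give, with the stated probability,
$$\sup_{\phi,\phi'\in\mathcal A}|(\mathbb E_m-\mathbb E_\nu)\Delta\phi\,\Delta\phi'|\le C\Big(\sqrt{\frac D{m\theta}}+\frac D{m\theta}\Big)\le2C\sqrt{\frac D{m\theta}}.$$
Taking $\phi=\phi'$ proves the first claim. Applying Lemma 5 to each argument of this bilinear form proves the second.

(b) Let $\varepsilon_i$ be independent Rademacher signs, and put
$$W=\sup_{\phi\in\mathcal A}\Big|\frac1m\sum_{i\le m}\varepsilon_i\Delta\phi(x_{i1},x_{i0})\Big|.$$
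By (8) and Bernstein's inequality, each individual average has $L^D$ norm at most $C\{\sqrt{D/m}+D/(m\sqrt\theta)\}\le2C\sqrt{D/m}$. Since $|\mathcal A_0|^{1/D}\le C$, we obtain $\|W\|_{L^D}\le C\sqrt{D/m}$.

Symmetrization and contraction (Ledoux & Talagrand, 1991, Theorem 4.12) bound the $L^D$ norm of the supremum in (b) by
$$4\,\Big\|\sup_{\Omega(v)\le R}\Big|\frac1m\sum_{i\le m}\varepsilon_i\eta_v(x_{i1},x_{i0})\Big|\,\Big\|_{L^D}.$$
By Lemma 5, this is at most $CRL^{3/4}\|W\|_{L^D}$. Markov's inequality and $e^{-D}\le\delta/4$ finish the proof. ∎

Let $\zeta_i=\sigma(\eta_i^\star)-\mathbf 1\{Y_i=1\}$. Given the design, these variables are independent and centered, and each lies in an interval of length one. Up to a term that does not depend on $u$,
$$\widehat{\mathcal L}(u)=\mathscr D(Au)+\zeta^\top Au/n,$$
where $\mathscr D(\eta)$ is the average Kullback–Leibler divergence between the label laws at $\eta^\star$ and at $\eta$. For $\eta,\eta^\star\in[-M,M]^n$, Taylor's theorem gives
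$$\tfrac{\mu_M}2\|\eta-\eta^\star\|_n^2\le\mathscr D(\eta)\le\tfrac18\|\eta-\eta^\star\|_n^2.\tag{9}$$

**Lemma 7 (Error bound given the design).** *Put $\varrho=\lambda\sqrt{sJ}$. Suppose the event of Lemma 6(a) holds for $m=n$. Suppose also that, for some $K\ge1$ and all $v\in\mathcal B_{2M}$,*
$$\|\eta_v\|_\nu\le K\|Av\|_n+\frac{\Omega(v)}{4C_1\sqrt{sJ}}+KM\varrho.\tag{10}$$
*Then the conclusions of Theorem 2 and Corollary 1 hold for this design, with constants that also depend on $K$.*

*Proof.* By Hoeffding's inequality and a union bound over $\mathcal A_0$, with conditional probability at least $1-\delta$,
$$\sup_{\phi\in\mathcal A}\Big|\frac1n\sum_{i\le n}\zeta_i\Delta\phi(x_{i1},x_{i0})\Big|\le C\sqrt{D/n}.$$
For large $C_\lambda$, Lemma 5 then gives $|\zeta^\top Av|/n\le\lambda\Omega(v)/4$ for all $v$.

Take any $u^\circ\in\mathcal F_{s,M}$. Set $v=\widehat u-u^\circ\in\mathcal B_{2M}$, $\widehat e=\|A\widehat u-\eta^\star\|_n$ and $e_\circ=\|Au^\circ-\eta^\star\|_n$. Optimality of $\widehat u$, inequality (9) and Lemma 2 yield
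$$\frac{\mu_M}2\widehat e^{\,2}+\frac{3\lambda}4\Omega(v)\le\frac{e_\circ^2}8+C_1\varrho\|\eta_v\|_\nu.$$
Substituting (10) and $\|Av\|_n\le\widehat e+e_\circ$, we get
$$\frac{\mu_M}2\widehat e^{\,2}+\frac\lambda2\Omega(v)\le\frac{e_\circ^2}8+C_1K\varrho(\widehat e+e_\circ)+C_1KM\varrho^2.$$
Since $\max\{1,M\}\le1/\mu_M$, Young's inequality gives
$$\frac{\mu_M}4\widehat e^{\,2}+\frac\lambda2\Omega(v)\le\frac{e_\circ^2}4+\frac{CK^2\varrho^2}{\mu_M}.\tag{11}$$
As $\varrho^2=C_\lambda^2\Xi sD/n$, this is the bound of Corollary 1.

In the realizable case, take $u^\circ=u^\star$. Then (11) gives $\widehat e\le CK\varrho/\mu_M$ and $\Omega(v)/\sqrt{sJ}\le CK^2\varrho/\mu_M$. Inserting these into (10) gives $\|\eta_v\|_\nu\le CK^2\varrho/\mu_M$. ∎

### D.2 Proof of the main theorem

It remains to verify (10) with $K$ depending only on $(c_0,\rho)$. Fix a deterministic $R>0$, chosen below. Apply both parts of Lemma 6 for $m=n$ and for $m=N$, with $\varphi(t)=\min\{t^2,4M^2\}/(4M)$. The four events hold together with probability at least $1-\delta$.

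If $v\in\mathcal B_{2M}$ and $\Omega(v)\le R$, the truncation in $\varphi$ is inactive at all $N$ pairs. Part (b) then gives
$$\|\eta_v\|_N^2\le\|Av\|_n^2+C_2M\lambda R,$$
where $C_2$ does not depend on $R$. If $\Omega(v)>R$, apply this inequality to $Rv/\Omega(v)\in\mathcal B_{2M}$ and rescale. Combining the two cases with part (a) for $m=N$ shows that, for all $v\in\mathcal B_{2M}$,
$$\|\eta_v\|_\nu^2\le\|Av\|_n^2+C_2M\lambda R+\Big(\frac{C_2M\lambda}R+CL^{3/2}\sqrt{\frac D{N\theta}}\Big)\Omega(v)^2.$$

Choose $R=32C_1^2C_2M\lambda sJ$. The first term in parentheses equals $1/(32C_1^2sJ)$, and by (2) the second is no larger. Taking square roots gives (10) with $K=\max\{1,6C_1C_2\}$. Lemma 7 now proves Theorem 2 and Corollary 1. ∎

## E Proof of Theorem 3

The spherical tail bound $\mathbb P(|g_p^\top g_q|>t)\le2e^{-dt^2/2}$ shows that $\tau\le d^{-1/4}\le1/2$ with the stated probability. Condition on such gates. Then $\theta=J=1$, $L\le\lceil C_\star(1+4\alpha)\rceil$, and $D\le(1+\alpha)d+\log(1/\delta)$. In this section, constants may also depend on $\alpha$.

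We first compare the $L^1$ and $L^2$ norms of $\eta_v$ under $\nu_\rho$. Let $f$ be the projection of $\eta_v$ onto polynomials of degree at most $2L$. By Lemmas 1 and 3,
$$\|f\|_{L^2}^2\ge cL^{-5/2}\|v\|_2^2,\qquad \|\eta_v-f\|_{L^2}^2\le C\sum_{k>L}k^{-3/2}\|v\|_2^2.$$
Thus $\|\eta_v\|_{L^2}\le C\|f\|_{L^2}$. Gaussian hypercontractivity gives $\|f\|_{L^4}\le3^L\|f\|_{L^2}$. By Hölder's inequality,
$$\|f\|_{L^2}^2=\langle f,\eta_v\rangle\le3^L\|f\|_{L^2}\|\eta_v\|_{L^{4/3}}\le3^L\|f\|_{L^2}\|\eta_v\|_{L^1}^{1/2}\|\eta_v\|_{L^2}^{1/2}.$$
Together with Assumption 1, this yields $\|\eta_v\|_\nu\le K\,\mathbb E_\nu|\eta_v|$ for all $v$, where $K\ge1$ depends only on $(\alpha,c_0,\rho)$.

Apply both parts of Lemma 6 with $m=n$, $\varphi(t)=|t|$ and $R=1$. By homogeneity and $\mathbb E_n|\eta_v|\le\|Av\|_n$, with probability at least $1-\delta$,
$$\|\eta_v\|_\nu\le K\|Av\|_n+C\sqrt{D/n}\;\Omega(v)\qquad\text{for all }v.$$
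For $n\ge C_\alpha s[d+\log(1/\delta)]$ this implies (10), and Lemma 7 proves the theorem. ∎

**The rank assertion in Theorem 1.** Inequality (10) holds on either design event. Suppose $N=n$, $Av=0$, and $v$ has at most $s$ nonzero blocks. All multiples of $v$ lie in $\mathcal B_{2M}$. Applying (10) to $tv$ and letting $t\to\infty$ gives $C_1\sqrt{sJ}\|\eta_v\|_\nu\le\Omega(v)/4$. Lemma 2, applied to $v$ and $-v$, gives $2\Omega(v)\le C_1\sqrt{sJ}\|\eta_v\|_\nu$. Hence $v=0$, and $m_s=sd$. ∎

## F Proof of Proposition 1

**(a)** Let
$$Z=\max_p\sup\{|\zeta^\top A_pa|/n:a\in\mathcal K_p,\ \|a\|_2\le1\}.$$
Then $|\zeta^\top Av|/n\le Z\,\Gamma(v)$ whenever $\Gamma(v)<\infty$. For $a\in\mathcal K_p$ we have $(A_pa)_i=(a^\top x_{i1})_+-(a^\top x_{i0})_+$. Symmetrization and contraction, applied to each of the two terms over the whole unit ball, give $\mathbb EZ\le8\sqrt{d/n}$.

As a function of $\zeta$, the variable $Z$ is convex and $2/\sqrt n$-Lipschitz. Convex concentration (Boucheron et al., 2013, Theorem 6.10) gives $\mathbb P(Z>\mathbb EZ+t)\le e^{-nt^2/8}$. Hence $Z\le\lambda/2$ with probability at least $1-\delta$.

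On this event, let $v=\widehat u^{\rm wd}-u^\star$. Optimality, (9) and the triangle inequality give
$$\mu_M\|Av\|_n^2+\lambda\Gamma(v_{S^c})\le3\lambda\Gamma(v_S).$$
The definition of $\kappa$ therefore applies to $v$, and $\Gamma(v_S)\le\sqrt{s/\kappa}\,\|Av\|_n$. The bound follows.

**(b)** Let $\perp$ denote projection onto $g_1^\perp$, and put $\epsilon_n=\log n/n$. Fix a finite $1/4$-net of the unit sphere of $g_1^\perp$. For each $w$ in the net, the region
$$\{x:0<g_1^\top x<\epsilon_n,\ \|x^\perp+w\|_2\le1/4\}$$
has probability at least a constant multiple of $\epsilon_n$. With probability tending to one, every such region contains an observed point.

Given $a\in\mathcal K_1$ with $a^\perp\ne0$, choose $w$ within $1/4$ of $a^\perp/\|a^\perp\|_2$. The corresponding observed point satisfies $0\le a^\top x\le\epsilon_n\|a\|_2-\|a^\perp\|_2/2$. Consequently, for all $u_1$,
$$\|u_1^\perp\|_2\le2\epsilon_n\Gamma_1(u_1).\tag{12}$$

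Take a unit vector $b\perp g_1$. Let $u_1^\star=Mb/(4\sqrt{\log n})$, with all other blocks zero. With probability tending to one, $\max_{i,j}|b^\top x_{ij}|\le2\sqrt{\log n}$, and then $u^\star\in\mathcal F_{1,M}$. Testing the definition of $\kappa$ on $u^\star$ gives $\kappa\le4\epsilon_n^2\|A_1b\|_n^2$. The law of large numbers then proves the first claim.

Comparison with $u=0$ gives $\Gamma(\widehat u^{\rm wd})\le(\log2)/\lambda\le\sqrt n$. By (12), $\|(\widehat u_1^{\rm wd})^\perp\|_2\le2\log n/\sqrt n$. Thus $\|\widehat u^{\rm wd}-u^\star\|_2\ge M/(5\sqrt{\log n})$ for large $n$. Finally, $A^\top A/n$ converges to a matrix that is positive definite by Lemmas 1 and 3. This proves the second claim. ∎

## G Proof of Proposition 2

Take $g_p=e_p$ for $p<P$. Take $g_P\in\operatorname{span}(e_1,e_P)$ with $\|g_P-e_1\|_2=\theta=c_2/P$. We choose a small constant $c_1$ in Part 1 and then $c_2$ in Part 2. Statements about the design hold with probability tending to one.

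Put $t=\sqrt{Pd/n}$ and $z=\|\Pi\zeta\|_n$, where $\Pi$ projects onto the range of $A$. Then $\mathbb Ez^2\le t^2/4$. Convexity of the loss gives, for every $u$,
$$\widehat{\mathcal L}(0)-\widehat{\mathcal L}(u)\le\big(z+\|\eta^\star\|_n/4\big)\|Au\|_n.\tag{13}$$

**Part 1. Small penalties.** Suppose $\lambda\le c_1t/\sqrt P$, and take $u^\star=0$. Let $\Pi'$ project onto the range of the first $P-1$ blocks, and put $z'=\|\Pi'\zeta\|_n$.

Apply Lemma 3 with $k=2$ to these orthonormal gates, and then use Lemma 1 and the law of large numbers. For all $u$ supported on these blocks,
$$\|u\|_{2,1}\le4\sqrt{2P}\|H_2(u)\|_F\le C\sqrt P\|Au\|_n.$$
In particular, $\Pi'$ has rank $(P-1)d$, so $\mathbb Ez'^2\ge t^2/8$. The variables $2\zeta_i$ are Rademacher, so $\mathbb Ez'^4\le3(\mathbb Ez'^2)^2$. By the Paley–Zygmund and Markov inequalities, the event $\{z'\ge t/4,\ z\le3t\}$ has probability at least $1/12-1/36=1/18$.

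On this event, choose $u$ supported on these blocks with $Au=-\Pi'\zeta$. It is feasible for large $n$, because $\|u\|_{2,1}=O(n^{-1/2})$ and $\max_{i,j}\|x_{ij}\|_2=O(\sqrt{\log n})$. For small $c_1$,
$$\widehat{\mathcal L}(u)+\lambda\|u\|_{2,1}-\widehat{\mathcal L}(0)\le-\tfrac78z'^2+Cc_1tz'\le-\tfrac12z'^2\le-t^2/32.$$
Optimality and (13) now give $\|A\widehat u^{\rm gl}\|_n\ge t/96$.

**Part 2. Large penalties.** Suppose $\lambda>c_1t/\sqrt P$. Let $u_1^\star=-u_P^\star$ be a multiple of $e_2$, with all other blocks zero, scaled so that $\|\eta^\star\|_n=t$. This vector has norm $O(n^{-1/2})$, so it too is feasible for large $n$.

Its margin vanishes unless one of the two compared points lies in the wedge between $g_1$ and $g_P$. Apply Cauchy–Schwarz on those comparisons. The conditional sub-Gaussian bound of Appendix D.1 and the law of large numbers give, for all $u$,
$$|(Au)^\top\eta^\star|/n\le C\sqrt\theta\,t\,\|u\|_{2,1}.$$

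With probability at least $3/4$, we have $z\le t$. Suppose that on this event $\|A\widehat u^{\rm gl}-\eta^\star\|_n\le t/2$. Comparison with zero and (13) give $\lambda\|\widehat u^{\rm gl}\|_{2,1}\le2t^2$. Therefore
$$\frac{t^2}2\le\frac{(A\widehat u^{\rm gl})^\top\eta^\star}n\le\frac{2C\sqrt{P\theta}}{c_1}\,t^2=\frac{2C\sqrt{c_2}}{c_1}\,t^2,$$
which is impossible for small $c_2$.

In both parts, the squared error is at least $(t/96)^2$ with probability at least $1/18-o(1)$. ∎
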